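\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\RD}{\ensuremath{\mathrm{RD}}}
\newcommand{\SP}{\ensuremath{\mathrm{SP}}}

\title{Frugal False-name-proof Mechanisms\\ for a Partially Informed Auctioneer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider auctions for hiring a team in which each agent owns one element of a set system, but can pass it off as several elements with different owners. An auctioneer who cannot rule out any such subdivision is known to overpay by a factor of $\Theta(2^n)$ on systems of $n$ elements. We ask how the overpayment depends on what the auctioneer knows. Payments are nonnegative, losers may be paid, and the auction may be cancelled if the reports are known to be false.

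We first allow an arbitrary class of candidate set systems, and require honest reporting to be an ex post equilibrium. A condition on cuts characterizes the achievable frugality ratios up to polynomial factors, even for randomized mechanisms. We then show that if the auctioneer knows only that there are at most $N$ agents, the optimal ratio is $\Theta(2^{N/2})$. It is attained by a deterministic mechanism in dominant strategies. The matching lower bound needs neither truthfulness nor false-name-proofness. For a suitable common prior, it holds for the expected payment in every Bayes--Nash equilibrium of every protocol, provided that a team is always hired and participation is interim individually rational. Finally, for $1\le\alpha\le 2^{N/2}$, hiring a team within a factor $\alpha$ of the cheapest one has optimal ratio $\Theta(2^N/\alpha)$.
\end{abstract}

\section{Introduction}

A buyer in an online market often needs several suppliers at once, and knows neither their costs nor who stands behind their accounts. The first difficulty is captured by the problem of \emph{hiring a team} \cite{AT,Talwar,KKT}. Agents own the elements of a set system, and the auctioneer must purchase a feasible set, for instance an $s$-$t$ path in a network. The \emph{frugality ratio} of a mechanism compares its payments with a benchmark that generalizes the second-lowest cost. On a known system of $n$ elements, the Vickrey--Clarke--Groves (VCG) mechanism has ratio at most $n$.

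The second difficulty was added to this model by Iwasaki, Kempe, Salek and Yokoo \cite{IKSY}. They let an agent \emph{self-divide}: she presents her edge as a path of several edges, and collects a payment for each under a different name. They show that deterring this behavior raises the optimal frugality ratio to $\Theta(2^n)$.

Self-division works only if the auctioneer finds the subdivided system believable. Accordingly, \cite{IKSY} considers classes of set systems that are \emph{closed under subdivisions}, in which every subdivision is believable. The remaining frugality literature lies at the other extreme, where the system is known. Most buyers are somewhere in between. They may know a bound on the number of firms, or an estimate of it, or a list of plausible networks, or even a probability distribution. This raises the question that we study:
\begin{quote}
How does the overpayment caused by false names depend on what the auctioneer knows?
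\end{quote}

\subsection{Our contributions}

Throughout, each agent really owns one element, as in the frugality bounds of \cite{IKSY}. Payments are nonnegative and may go to losers. The auctioneer may cancel the auction when the reported system is known to be false.

Our first result covers every class $\C$ of candidate systems, finite or infinite, with honest reporting required to be an ex post equilibrium. Given a target frugality ratio $\phi(\Sigma)$ for each $\Sigma\in\C$, we assign an explicit \emph{allowance} to each element. We call $\phi$ \emph{balanced} if every cut of every monopoly-free subsystem contains two elements whose allowances have product at least $1$. If $\phi$ is balanced, a deterministic mechanism achieves ratio $2n^3\phi$ (Theorem~\ref{thm:upper}). If any randomized mechanism achieves $\phi$, then $n^3\phi$ is balanced (Theorem~\ref{thm:lower}). For example, if the number of agents is known to lie between $N-\Delta$ and $N$, the optimal ratio is $2^{\min(\Delta,\,N/2)}$, up to factors polynomial in $N$.

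Our second result determines the optimum up to a constant when only an upper bound $N$ is known. For each $\alpha\in[1,2^{N/2}]$, we give a deterministic dominant-strategy mechanism that hires a team of cost at most $\alpha$ times the minimum, with frugality ratio at most $3\cdot 2^N/\alpha$ (Theorem~\ref{thm:sp}). In particular, knowing $N$ reduces the worst-case ratio from order $2^N$ to $3\cdot2^{N/2}$.

One might hope to do much better by using a prior, or by tolerating false names instead of deterring them. Our third result shows that, for some priors, neither helps. We allow arbitrary protocols, and any Bayes--Nash equilibrium that always hires a team and is interim individually rational. For a prior on two parallel paths with at most $N$ edges, the expected payment is at least $2^{N/2}/5$ times the expected benchmark (Theorem~\ref{thm:bayes}). For a similar prior, approximating the expected minimum cost within $\alpha$ forces a ratio of $2^N/(20\alpha)$ (Theorem~\ref{thm:tradeoff}). The whole tradeoff above is therefore optimal up to constants, and the exponential overpayment is not an artifact of dominant strategies.

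\subsection{Related Work}

The closest work is \cite{IKSY}. We take from it the model, the idea of penalizing a team exponentially in its size, and the observation that repeated self-division halves some agent's payment at each step. Its lower bound concerns deterministic false-name-proof mechanisms on classes closed under subdivisions. It also treats agents who own several elements, which we do not. False-name bids were studied earlier for combinatorial auctions by Yokoo et al.~\cite{YSM}.

For known set systems, frugality was investigated by Archer and Tardos \cite{AT}, Talwar \cite{Talwar}, and Elkind et al.~\cite{ESS}, who also consider Bayesian path auctions. Our benchmark is due to Karlin et al.~\cite{KKT}. Their path mechanism balances two competing paths at a geometric mean, an idea extended by spectral methods in \cite{CEGP,KSM}. We use the same kind of balancing. Two other ingredients are standard: payments that do not depend on the recipient's bid \cite{Groves}, and selection by greedy rejection, as in deferred-acceptance auctions \cite{MS}.

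Information is known to help against false names in other settings. Mazorra and Della Penna \cite{MD} show that sharing a reward among anonymous claimants wastes all but an exponentially small part of it, and that more can be distributed if the claimants have information about their number. Gafni et al.~\cite{GLT} ask when honest bidding is a Bayes--Nash equilibrium of VCG in combinatorial auctions. Pan et al.~\cite{PMSM} show that Bayesian Sybil-proofness admits strictly more single-item auctions than the ex post notion. These papers do not consider frugality.

Our Bayesian lower bound justifies dominant-strategy mechanisms by a worst-case prior, in the spirit of Chung and Ely \cite{CE}. The prior must defeat protocols that check reports against one another, as those of Cr\'emer and McLean \cite{CM} do. Its nested beliefs resemble those of Rubinstein's electronic mail game \cite{Rubinstein}.

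\section{Preliminaries}

A \emph{set system} $\Sigma=(E,\F)$ consists of $n=|E|$ elements and a nonempty family $\F$ of nonempty \emph{feasible sets}. Each element $e$ is owned by a different agent, also called $e$, who incurs a private cost $c_e\ge0$ if $e$ is purchased. We write $c(S)=\sum_{e\in S}c_e$, and likewise for other vectors.

A set $H\subseteq E$ is \emph{monopoly-free} if, for each $g\in E$, it contains a feasible set avoiding $g$. We always assume that $E$ is monopoly-free, so $n\ge2$. A \emph{cut} of $H$ is a set $K\subseteq H$ that meets every feasible set contained in $H$.

The \emph{block} $[e]$ consists of the elements that lie in exactly the same feasible sets as $e$. Its size is $k_e$. We write $\Sigma[e\to s]$ for the system in which $[e]$ is replaced by a block of $s\ge1$ elements.

Let $K$ be a minimal cut of a monopoly-free set $H$. Then $|K|\ge2$, and each $e\in K$ lies in a feasible set $S\subseteq H$ with $S\cap K=\{e\}$. Hence the elements of $K$ lie in distinct blocks, all contained in $H$.

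\begin{definition}[Self-division \cite{IKSY}]
An agent $e$ may replace her element by $j\ge1$ \emph{pieces}, under any names not used by other agents, and bid separately for each. The pieces jointly take the place of $e$ in all feasible sets, so the auctioneer sees $\Sigma[e\to k_e+j-1]$. The agent's \emph{profit} is the total payment to her pieces, minus $c_e$ if they are purchased.
\end{definition}

The auctioneer's knowledge is a nonempty class $\C$ of set systems that contains the true one. We assume only that $\C$ is closed under renaming elements. We write $\C_N$ for the class of all systems with at most $N$ elements, where $N\ge2$.

A \emph{mechanism} receives the reported system and bids $b\ge0$, and may be randomized. If the system is in $\C$, the mechanism must purchase a feasible set. Otherwise, it may \emph{cancel}, buying and paying nothing. All payments are nonnegative.

\begin{definition}
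A mechanism is \emph{false-name-proof on $\C$} if the following holds for every $\Sigma\in\C$, every agent $e$ of $\Sigma$, every cost $c_e$, and all bids for the other elements. Bidding $c_e$ without self-dividing gives $e$ a nonnegative expected profit, and no other choice of pieces and bids gives her more.
\end{definition}

Thus, honesty is an ex post equilibrium. When $\C$ is closed under subdivisions, it is a dominant strategy. The same is true on $\C_N$ for a mechanism that cancels on larger systems: once the others' pieces push the count above $N$, an agent's own action is irrelevant.

\subsection{Efficiency and Frugality}

A mechanism is \emph{$\alpha$-efficient} if, under honest reports, it purchases a set of cost at most $\alpha$ times the minimum. Payments are measured against the following benchmark.

\begin{definition}[\cite{KKT}]
Let $S$ be a cheapest feasible set, with ties broken lexicographically. Then $\nu(c)$ is the minimum of $x(S)$ over the vectors $x$ such that
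\begin{enumerate}
\item $x_e\ge c_e$ for all $e\in S$;
\item $x(S\setminus T)\le c(T\setminus S)$ for all $T\in\F$;
\item for each $e\in S$, equality holds in (2) for some $T_e\in\F$ with $e\notin T_e$.
\end{enumerate}
A mechanism has \emph{frugality ratio} at most $\phi$ on $\Sigma$ if its expected total payment under honest reports is at most $\phi\,\nu(c)$ for all $c$.
\end{definition}

We need three simple facts about $\nu$. The first is also used in \cite{IKSY}.

\begin{lemma}\label{lem:nu}
\begin{enumerate}
\item[(a)] A cheapest feasible set costs at most $\nu(c)$. Every element is avoided by some feasible set of cost at most $\nu(c)$.
\item[(b)] If $H$ is monopoly-free, then $\nu(c)\le n\,c(H)$.
\item[(c)] If $\F$ consists of two disjoint sets, then $\nu(c)$ is the larger of their costs.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x$ attain $\nu(c)$. Then $x(S)\ge c(S)$, and $S$ avoids every $e\notin S$. For $e\in S$, we have $x(S)=c(T_e\setminus S)+x(S\cap T_e)\ge c(T_e)$. This proves (a). For (b), each $e\in S$ is avoided by a feasible $T\subseteq H$, so $x_e\le x(S\setminus T)\le c(H)$. In case (c), constraint (3) says that $x(S)$ is the cost of the other set.
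\end{proof}

\section{A Retainer Mechanism for Arbitrary Classes}\label{sec:general}

A \emph{target} is a function $\phi:\C\to(0,\infty)$ that is invariant under renaming. If one agent can pose as $j$ agents, they can receive on average only a $1/j$ share of what she would receive. A target on small systems therefore limits the payments on larger ones, as recorded by the next definition.

\begin{definition}
Let $\Sigma\in\C$, and let $e$ be an element of $\Sigma$. A \emph{history} of $e$ is a sequence $1\le s_0<s_1<\dots<s_r=k_e$, with $r\ge0$, such that $\Sigma[e\to s_t]\in\C$ for all $t$. Its \emph{multiplier} is $\prod_{t=1}^r(s_t-s_{t-1}+1)$. The \emph{allowance} of $e$ under $\phi$ is
\[
\mu_e=\min\frac{\phi(\Sigma[e\to s_0])}{\prod_{t=1}^r(s_t-s_{t-1}+1)},
\]
where the minimum is over all histories of $e$. The target is \emph{balanced} if, for every $\Sigma\in\C$ and every monopoly-free $H$, every cut of $H$ contains distinct elements $e,f$ with $\mu_e\mu_f\ge1$.
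\end{definition}

The history with $r=0$ shows that $\mu_e\le\phi(\Sigma)$. If $e$ divides into $j\ge2$ pieces and the resulting system is in $\C$, then each history of $e$ extends by one step. The allowance $\mu'$ of each piece thus satisfies
\begin{equation}\label{eq:mu}
j\mu'\le\mu_e.
\end{equation}

\subsection{The Mechanism \RD}

The mechanism \RD{} combines retainers with greedy deletion. It is given a balanced target $\phi$, and cancels if the reported system is not in $\C$. Otherwise, it computes for each element
\begin{align*}
a_e&=\mu_e\Big(\frac{n-k_e}{k_e}\Big)^2,\qquad\qquad w_e=\max(1,1/a_e),\\
B_e&=\min\big\{t\ge0:\ [e]\cup\{g: b_g\le t\}\text{ is monopoly-free}\big\}.
\end{align*}
The number $B_e$ serves as a price level for the block $[e]$. It depends neither on the bids in that block nor on its size.

\RD{} examines the elements in decreasing order of $w_eb_e$, breaking ties by a fixed order on names. It deletes an element whenever the remaining ones still contain a feasible set. The surviving elements form a minimal feasible set, which is purchased.

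If $e$ lowers her bid, she is examined later. An element that has become indispensable remains so, and hence the selection rule is monotone. Let $\tau_e$ be the supremum of the bids with which $e$ wins, or $0$ if there are none. It depends on neither her bid nor her name. Each winner is paid $\tau_e$. In addition, every element, whether it wins or loses, is paid the \emph{retainer} $k_ea_eB_e$.

\begin{lemma}\label{lem:threshold}
For every element $e$, we have $\tau_e\le a_eB_e$.
\end{lemma}

\begin{proof}
Suppose that $e$ wins with bid $b_e$, and let $X$ be the set of elements deleted before $e$ is examined. Some feasible set avoids $X$, and every such set contains $e$. Hence $X\cap[e]=\emptyset$, and $X\cup\{e\}$ meets every feasible set.

The set $H=[e]\cup\{g:b_g\le B_e\}$ is monopoly-free, and it has a minimal cut $K\subseteq X\cup\{e\}$. Every $g\in K\setminus\{e\}$ was examined before $e$ and has $b_g\le B_e$. Therefore,
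\begin{equation}\label{eq:compare}
b_e\le\frac{w_g}{w_e}\,B_e\qquad\text{for all }g\in K\setminus\{e\}.
\end{equation}
By balance, there are distinct $f,f'\in K$ with $\mu_f\mu_{f'}\ge1$. They lie in different blocks, so $n-k_f\ge k_{f'}$ and $n-k_{f'}\ge k_f$. Thus $a_fa_{f'}\ge1$, and we may assume that $a_f\ge1$, so that $w_f=1$.

If $f\ne e$, take $g=f$, which gives $w_g/w_e=\min(1,a_e)\le a_e$. If $f=e$, take $g=f'$, which gives $w_g/w_e=\max(1,1/a_{f'})\le a_e$. In both cases, \eqref{eq:compare} yields $b_e\le a_eB_e$. The right-hand side does not depend on $b_e$, so it bounds $\tau_e$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every class $\C$ and every balanced target $\phi$, the mechanism \RD{} is false-name-proof on $\C$. On each $\Sigma\in\C$ with $n$ elements, its frugality ratio is at most $2n^3\phi(\Sigma)$.
\end{theorem}

\begin{proof}
Fix $\Sigma\in\C$ and an agent $e$. Write $k=k_e$, $m=n-k$ and $B=B_e$. With a single piece, she cannot affect her retainer or her threshold. Bidding $c_e$ is then optimal, and gives her a profit of at least the retainer $\mu_em^2B/k$.

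Now suppose that she uses $j\ge2$ pieces. If the resulting system is outside $\C$, her profit is $0$. Otherwise, her block has size $k'\ge k+1$, while $m$ and $B$ are unchanged. By Lemma~\ref{lem:threshold} and \eqref{eq:mu}, her pieces together receive at most
\[
j\mu'm^2B\cdot\frac{k'+1}{k'^2}\;\le\;\frac{\mu_em^2B}{k'-1}\;\le\;\frac{\mu_em^2B}{k}.
\]
Hence self-division does not increase her profit.

Under honest reports, $\{g:c_g\le\nu(c)\}$ is monopoly-free by Lemma~\ref{lem:nu}(a), so $B_e\le\nu(c)$. Each of the $n$ elements is therefore paid at most $(k_e+1)a_eB_e\le2n^2\phi(\Sigma)\nu(c)$.
\end{proof}

\subsection{A Nearly Matching Lower Bound}

We next show that balance is also necessary, up to a polynomial factor.

\begin{theorem}\label{thm:lower}
Let $\phi$ be a target on a class $\C$. Suppose that a possibly randomized mechanism is false-name-proof on $\C$ and has frugality ratio at most $\phi(\Sigma)$ on each $\Sigma\in\C$. Then the target $\psi(\Sigma)=n^3\phi(\Sigma)$, where $n$ is the number of elements of $\Sigma$, is balanced.
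\end{theorem}

\begin{proof}
Let $\mu$ denote allowances under $\psi$. Suppose that, in some $\Sigma\in\C$, a monopoly-free set $H$ has a cut $K$ with $\mu_e\mu_f<1$ for all distinct $e,f\in K$. We may take $K$ to be minimal. Let $q=|K|\ge2$.

Let $e_1\in K$ have the largest allowance, and set $\gamma_{e_1}=1$. The second-largest allowance is smaller than $\min(1,1/\mu_{e_1})$. Give all other $e\in K$ a common value $\gamma_e$ strictly between these two numbers. Then
\begin{equation}\label{eq:gamma}
\gamma_e>\mu_e\max_{f\in K\setminus\{e\}}\gamma_f\qquad\text{for all }e\in K.
\end{equation}

Consider the following random costs. Independently for each $e\in K$, a uniformly random member of $[e]$ has cost $\gamma_e$. The rest of $H$ has cost $0$, and each element outside $H$ has cost $M$. By Lemma~\ref{lem:nu}(b), the expected payment is bounded independently of $M$. It covers the expected cost of the purchase, because profits are nonnegative. So for large $M$, the purchased set lies in $H$ with probability at least $(q-1)/q$. Fix such an $M$. Since $K$ is a cut of $H$, there is an $e\in K$ whose block is purchased with probability at least $(q-1)/q^2$.

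Fix a history $s_0<\dots<s_r$ attaining $\mu_e$, and let $j_t=s_t-s_{t-1}+1$. In \emph{experiment $t$}, the block $[e]$ is replaced by a uniformly random subset of $s_t$ of its elements. These have cost $0$, all other elements have the random costs above, and everyone is honest. Let $u_t$ be the expected payment to a uniformly random member of the block.

In experiment $r$, this member could bid $\gamma_e$. She would then be paid like an honest agent of cost $\gamma_e$, whose expected profit is nonnegative, and the bids would be distributed as the original random costs. Hence
\[
u_r\ge\gamma_e(q-1)/q^2 .
\]

In experiment $t-1$, she could divide into $j_t$ pieces that bid $0$, using her own name and $j_t-1$ random unused names from $[e]$. The result is distributed as experiment $t$, and her pieces form a uniformly random subset of the block of size $j_t$. Hence $u_{t-1}\ge j_tu_t$.

Finally, let $\Sigma_0=\Sigma[e\to s_0]$ have $n_0$ elements. It has at least $q$ blocks, so $q\le n_0$. Applying Lemma~\ref{lem:nu}(b) to $H$, with the block resized, gives
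\[
u_0\le\phi(\Sigma_0)\,n_0\,(q-1)\max_{f\in K\setminus\{e\}}\gamma_f .
\]
Together, these inequalities imply
\[
\gamma_e\le\frac{q^2n_0\,\phi(\Sigma_0)}{\prod_tj_t}\max_{f\in K\setminus\{e\}}\gamma_f\le\mu_e\max_{f\in K\setminus\{e\}}\gamma_f,
\]
which contradicts \eqref{eq:gamma}.
\end{proof}

For classes of bounded size, the two theorems give a formula. Let $D_e$ be the largest multiplier of a history of $e$, and define
\[
\Phi(\C)=\max_{\Sigma,H,K}\ \min_{e,f\in K,\ e\ne f}\sqrt{D_eD_f}.
\]
The maximum is over systems $\Sigma\in\C$, monopoly-free sets $H$, and cuts $K$ of $H$.

\begin{corollary}\label{cor:formula}
If $\C\subseteq\C_N$, the best worst-case frugality ratio of a mechanism that is false-name-proof on $\C$ lies between $\Phi(\C)/N^3$ and $2N^3\Phi(\C)$.
\end{corollary}

\begin{proof}
A constant target $\phi$ has allowances $\phi/D_e$, so it is balanced exactly when $\phi\ge\Phi(\C)$. Increasing a target preserves balance. Now apply Theorems~\ref{thm:upper} and~\ref{thm:lower}.
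\end{proof}

Since $j\le2^{j-1}$ for all integers $j\ge1$, a history starting at $s_0$ has multiplier at most $2^{k_e-s_0}$. Equality holds when every step adds one element. We use this in two examples.

\begin{example}
Suppose that the number of agents is known to lie between $N-\Delta$ and $N$, for an integer $\Delta\ge0$. Then $D_e\le2^{\min(\Delta,k_e-1)}$, with equality when $n=N$. Every cut contains elements $e,f$ of different blocks, and these satisfy $k_e+k_f\le N$. It follows that
\[
\Phi(\C)=2^{\min(\Delta,\,N/2-1)},
\]
with the maximum attained by two parallel paths of $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$ edges. Polynomial frugality is thus possible exactly when $\Delta=O(\log N)$.
\end{example}

\begin{example}
Let $\C$ contain all set systems, and let $L$ be the size of the largest block of $\Sigma$. Under the target $2^{L-1}$, elements of different blocks satisfy $\mu_e\ge2^{k_f-k_e}$, so this target is balanced. Even a completely uninformed auctioneer can therefore achieve frugality ratio $n^32^L$.
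\end{example}

\section{A Shared Penalty Mechanism for a Known Size Bound}

For $\C_N$, Corollary~\ref{cor:formula} gives $2^{N/2}$ up to polynomial factors. In this section, we remove those factors, take efficiency into account, and extend the lower bound to arbitrary protocols.

\subsection{The Mechanism \SP}

The multiplicative penalty mechanism of \cite{IKSY} doubles the score of a team for each additional member. Our mechanism $\SP_\theta$ shares this factor of $2$ between the selection rule and the payment rule. Fix $\theta\in[1,\sqrt2]$, and let $\lambda=2/\theta$.

If the reported system has $n>N$ elements, $\SP_\theta$ cancels. Otherwise, it purchases a feasible set $S$ that minimizes $\theta^{|S|}b(S)$. For each element $e$, let
\[
W_e=\min_{T\in\F:\,e\notin T}\theta^{|T|}b(T),\qquad
\tau_e=\max\Big(0,\ \max_{S\in\F:\,e\in S}\big(\theta^{-|S|}W_e-b(S\setminus\{e\})\big)\Big),
\]
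with $\tau_e=0$ if $e$ is in no feasible set. Then $e$ wins if $b_e<\tau_e$ and loses if $b_e>\tau_e$. Notice that the inner maximum need not be attained by the winning set.

With $\Lambda=\lambda^{N-n}$, each winner is paid $\Lambda\tau_e$ and each loser is paid $(\Lambda-1)\tau_e$.

\begin{example}
Let $N=4$ and $\theta=\sqrt2$, and consider two parallel edges of costs $1$ and $8$. Then $\Lambda=2$, the winner receives $16$, and the loser receives $1$. If the winner divides into two pieces that bid $0$, each has threshold $8/\sqrt2$ and $\Lambda=\sqrt2$, so she again receives $16$. With three such pieces she receives $12$, and with four the auction is cancelled.
\end{example}

\subsection{Analysis of \SP}

\begin{theorem}\label{thm:sp}
Let $1\le\alpha\le2^{N/2}$ and $\theta=\alpha^{1/N}$. On $\C_N$, the mechanism $\SP_\theta$ is false-name-proof in dominant strategies, is $\alpha$-efficient, and has frugality ratio at most $3\cdot2^N/\alpha$.
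\end{theorem}

\begin{proof}
The honest profit of agent $e$ is $\max\big(\Lambda\tau_e-c_e,\,(\Lambda-1)\tau_e\big)\ge0$. Suppose that she instead uses $j\ge1$ pieces with arbitrary bids. We may assume that the auction is not cancelled.

Each piece has the same value $W_e$ as before, and every feasible set containing it has grown by $j-1$ elements. Its threshold is therefore at most $\theta^{1-j}\tau_e$. Since $j\le2^{j-1}$, the thresholds of the pieces sum to at most $\lambda^{j-1}\tau_e$. Meanwhile, $\Lambda$ has dropped to $\Lambda\lambda^{1-j}\ge1$. If the pieces win, her profit is at most $\Lambda\tau_e-c_e$. If they lose, it is at most $(\Lambda-\lambda^{j-1})\tau_e\le(\Lambda-1)\tau_e$. Thus, the mechanism is false-name-proof.

All penalties $\theta^{|S|}$ lie in $[1,\alpha]$, which gives $\alpha$-efficiency.

The total payment is at most $\lambda^{N-n}\sum_e\tau_e$, and $\lambda^N=2^N/\alpha$. Writing $\nu=\nu(c)$, it remains to prove that $\sum_e\tau_e\le3\lambda^n\nu$ under honest reports. As $\theta\le\sqrt2\le\lambda$ and $1/\theta=\lambda/2$, we have
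\begin{equation}\label{eq:geo}
\theta^{n-1-i}\le\tfrac12\lambda^{n+1-i}\le2^{-(i+1)/2}\lambda^n\qquad\text{for }1\le i\le n.
\end{equation}

First consider the set $A=\{e:\tau_e>c_e\}$. For $e\in A$, let $S_e$ attain the maximum defining $\tau_e$, and let $V_e=\theta^{|S_e|}c(S_e)$. Then $V_e<W_e$. We claim that, for each $s$, at most $s$ elements of $A$ have $|S_e|\le s$. Among these elements, let $e'$ minimize $V_{e'}$. Each such element $e$ satisfies $V_{e'}\le V_e<W_e$. By the definition of $W_e$, it must belong to $S_{e'}$, which proves the claim.

If we list $A$ by increasing $|S_e|$, the $i$th element therefore has $|S_e|\ge i$. Lemma~\ref{lem:nu}(a) gives $W_e\le\theta^{n-1}\nu$, so this element has $\tau_e\le\theta^{n-1-i}\nu$. By \eqref{eq:geo},
\[
\sum_{e\in A}\tau_e\le\lambda^n\nu\sum_{i\ge1}2^{-(i+1)/2}=\Big(1+\frac1{\sqrt2}\Big)\lambda^n\nu .
\]

Now let $S$ be a cheapest feasible set. The elements of $S\setminus A$ contribute at most $c(S)\le\nu\le\frac12\lambda^n\nu$. Each of the $i=n-|S|$ elements outside $S$ has $W_e\le\theta^{|S|}\nu$, and hence $\tau_e\le\theta^{n-1-i}\nu$. By \eqref{eq:geo}, they contribute at most $i\,2^{-(i+1)/2}\lambda^n\nu\le\frac34\lambda^n\nu$. The three constants sum to less than $3$.
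\end{proof}

A deterministic mechanism needs payments to losers to obtain this improvement. Without them, the argument of \cite{IKSY} applies on $\C_N$, as follows. Let two parallel edges $e,f$ both bid $1$, and say that $e$ loses. Then $e$ is paid at most $1$ when she bids $0$. Divide her element in two $N-2$ times, with zero bids, always continuing with the piece that is paid less. The last piece is paid at most $2^{2-N}$, so it must lose at any cost $x>2^{2-N}$. Then $f$ wins with bid $1$, and so receives at least $1$ at cost $0$, when $\nu=x$. The frugality ratio is thus at least $2^{N-2}$.

\subsection{A Lower Bound for All Protocols}

We now give the auctioneer a \emph{prior}: a finitely supported distribution over set systems with named agents, together with their costs. Each agent knows the prior, her own name and her own cost.

A \emph{protocol} specifies an arbitrary set of messages. An action of an agent is a nonempty finite list of messages, one for each of her pieces. Any names she uses are part of the messages. The protocol sees the subdivided system and the messages, and determines a purchase and nonnegative payments. It may be randomized and may depend on the prior.

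We call a pure or mixed Bayes--Nash equilibrium \emph{admissible} if a feasible set is purchased with probability $1$, and each agent has nonnegative expected profit conditional on her name and cost. Agents may lie and self-divide in such an equilibrium. We may assume that its expected total payment is finite, as otherwise our bounds hold trivially.

The proof of Theorem~\ref{thm:lower} does not apply here, because incentives now hold only on average. A protocol can tolerate a profitable self-division in one state if the same action forfeits a reward in another. We counter this with a random block in which every agent is nearly certain of the block's composition.

\paragraph{Nested blocks.}
Fix an integer $d\ge0$. The potential members of the block are named by the binary strings of length at most $d$; different blocks use disjoint copies of these names. The \emph{sibling} of a nonempty string is obtained by flipping its last bit. Let $T(v)$ consist of $v$ and the siblings of all nonempty prefixes of $v$, including the sibling of $v$ itself. Then $|T(v)|=|v|+1$, and
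\begin{equation}\label{eq:tree}
T(v0)=T(v1)=\big(T(v)\setminus\{v\}\big)\cup\{v0,v1\}.
\end{equation}
A \emph{nested block} with parameters $(d,\delta,\rho,X)$ has two kinds of states.
\begin{itemize}
\item For each string $\ell$ of length $d$, the \emph{costly state} $\ell$ has probability $\rho2^{-d}$. The block is $T(\ell)$, agent $\ell$ has cost $X>0$, and the others have cost $0$.
\item For each string $v$ of length at most $d$, the \emph{free state} $v$ has block $T(v)$ and all costs $0$. The remaining probability $1-\rho$ is divided among these states in proportion to $\delta^{|v|}$.
\end{itemize}

\begin{lemma}\label{lem:nested}
For every $d\ge0$, there are $\delta,\rho_0>0$ with the following property. Suppose that one block is nested, with $0<\rho\le\rho_0$, and is independent of the rest of the system and its costs. In any admissible equilibrium, let $h$ be the probability that the block is purchased, given that it is in a costly state. Then the expected total payment to the block is at least $\frac45\,2^dXh$.
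\end{lemma}

\begin{proof}
Choose $\eta>0$ with $(1+\eta)(1+2^{d+1}\eta)\le5/4$. Choose $\delta$, and then $\rho_0$, small enough that the following holds for every $v$: the costly states and the free states longer than $v$ together have at most $\eta$ times the probability of the free state $v$.

Let $P_v$ be the expected equilibrium payment to agent $v$, summed over her pieces, in the free state $v$. Call the empty string the \emph{root}, and let $R$ be its value of $P_v$. By independence, the actions of the agents outside the block have the same distribution in every state of the block.

A root of cost $0$ knows that she is alone in the block. She can imitate any state, by concatenating actions drawn from the equilibrium strategies of its members. She then collects all their payments at no cost. Hence no member of the block has expected payment above $R$ in any state.

Now consider any agent $v$ of cost $0$. Her \emph{home states} are the free state $v$ and, if she has a sibling, the free state of that sibling. In these states, the block is $T(v)$. Every other state in which she has cost $0$ is costly or is a longer free state. Those states together have at most $\eta$ times the probability of her home states. In each of them, she earns at most $R$ in equilibrium, and at least $0$ after any deviation. Therefore, no deviation can earn her more than $P_v+\eta R$ in her home states.

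If $|v|<d$, she can imitate the two agents $v0$ and $v1$ with cost $0$. By \eqref{eq:tree}, this turns her home states into theirs, so
\[
P_v+\eta R\ge P_{v0}+P_{v1}.
\]
If $|v|=d$, she can act as she would with cost $X$, which turns her home states into the costly state $v$. Let $h_v$ be the probability that the block is purchased in that state. It is the only state in which agent $v$ has cost $X$, so admissibility makes her expected payment there at least $Xh_v$. Hence
\[
P_v+\eta R\ge Xh_v.
\]

Sum these inequalities over all strings $v$, of which there are fewer than $2^{d+1}$. All terms $P_v$ except that of the root cancel, leaving
\[
(1+2^{d+1}\eta)R\ge X\sum_{|\ell|=d}h_\ell=2^dXh.
\]
The free state of the root has probability at least $1/(1+\eta)$. The expected payment to the block is thus at least $R/(1+\eta)\ge\frac45\,2^dXh$.
\end{proof}

\begin{theorem}\label{thm:bayes}
Let $\Sigma$ have $n$ elements, and let $\{e,f\}$ be a cut of a monopoly-free set $H$. There is a prior, supported on systems obtained from $\Sigma$ by shrinking $[e]$ and $[f]$, under which every admissible equilibrium of every protocol has expected payment at least
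\[
\frac{2^{(k_e+k_f)/2}}{5n}\;\Ex[\nu]\;>\;0.
\]
If $\Sigma$ consists of two parallel paths with $N$ edges in total, the expected payment is at least $\frac15\,2^{N/2}\,\Ex[\nu]$.
\end{theorem}

\begin{proof}
Let $d_e=k_e-1$, $d_f=k_f-1$ and $\Gamma=2^{(d_e+d_f)/2}$. Replace $[e]$ and $[f]$ by independent nested blocks of depths $d_e$ and $d_f$, with
\[
\rho_e=\sigma2^{d_e/2},\qquad \rho_f=\sigma2^{d_f/2},\qquad X_e=1/\rho_e,\qquad X_f=1/\rho_f.
\]
The parameters $\delta$ are those of Lemma~\ref{lem:nested}, and $\sigma>0$ is small enough for the lemma to apply to both blocks. The rest of $H$ has cost $0$. Each element outside $H$ has cost $\Gamma/(\rho_e\rho_f)$.

Condition on both blocks being costly. Let $x_e$, $x_f$ and $x_o$ be the conditional probabilities that the purchase includes the first block, the second block, and some element outside $H$, respectively. Since $\{e,f\}$ is a cut of $H$, we have $x_e+x_f+x_o\ge1$.

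For the first block, $h\ge\rho_fx_e$. By Lemma~\ref{lem:nested}, its expected payment is at least
\[
\tfrac45\,2^{d_e}\,\frac{\rho_f}{\rho_e}\,x_e=\tfrac45\,\Gamma x_e .
\]
In the same way, the second block receives at least $\frac45\Gamma x_f$. By admissibility, the agents outside $H$ receive at least their expected cost, which is at least $\Gamma x_o$. The expected total payment is therefore at least $\frac45\Gamma=\frac25\,2^{(k_e+k_f)/2}$.

On the other hand, the expected cost of $H$, with its two blocks resized, is $\rho_eX_e+\rho_fX_f=2$. So $\Ex[\nu]\le2n$ by Lemma~\ref{lem:nu}(b), and $\Ex[\nu]\le2$ for two parallel paths by Lemma~\ref{lem:nu}(c). Finally, $\Ex[\nu]>0$, as every feasible set has positive cost when both blocks are costly.
\end{proof}

The same lemma shows that the rest of the tradeoff in Theorem~\ref{thm:sp} is optimal as well.

\begin{theorem}\label{thm:tradeoff}
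For all $N\ge2$ and $\alpha\ge1$, there is a prior on two parallel paths with at most $N$ edges in total that has the following property. If an admissible equilibrium of any protocol has expected cost at most $\alpha$ times the expected minimum cost, then its expected payment is at least $\frac{2^N}{20\alpha}\,\Ex[\nu]$.
\end{theorem}

\begin{proof}
Let one path be a nested block as in Lemma~\ref{lem:nested}, with $d=N-2$ and $X=1$. Let the other be a single edge of cost $2\alpha$. Then $\nu=2\alpha$ in every state, and the expected minimum cost is $\rho$. The expected cost of the purchase is at least $2\alpha\rho(1-h)$, so the hypothesis forces $h\ge1/2$. By Lemma~\ref{lem:nested}, the expected payment is at least $\frac45\cdot2^{N-3}=2^N/10$.
\end{proof}

For parallel paths, both bounds remain valid if the protocol sees the order of the edges. Indeed, if each block is arranged lexicographically, every imitation used in Lemma~\ref{lem:nested} replaces one edge by consecutive edges in the correct order.

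Theorem~\ref{thm:bayes} also shows that, for a broad family of path auctions, the quantity $\Phi$ from Section~\ref{sec:general} bounds the performance of all protocols.

\begin{corollary}\label{cor:paths}
Let $\C\subseteq\C_N$ be a class of $s$-$t$ path systems such that $\Sigma\in\C$ implies $\Sigma[e\to s]\in\C$ for all $e$ and $1\le s\le k_e$. There is a prior supported on $\C$ under which every admissible equilibrium of every protocol has expected payment at least $\frac{2}{5N}\,\Phi(\C)\,\Ex[\nu]>0$.
\end{corollary}

\begin{proof}
In such a class, $D_e=2^{k_e-1}$. Let $\Sigma,H,K$ attain $\Phi(\C)$. By Menger's theorem, $H$ contains two edge-disjoint $s$-$t$ paths. Choose them with the fewest edges in total. They visit their common vertices in the same order, since otherwise a cycle could be removed from the flow they form.

Their union $H'$ is thus a monopoly-free series composition of pairs of parallel paths. The cut $K$ must meet both paths of some pair, say in $e$ and $f$. Then $\{e,f\}$ is a cut of $H'$, and $2^{(k_e+k_f)/2}=2\sqrt{D_eD_f}\ge2\Phi(\C)$. Apply Theorem~\ref{thm:bayes} to $H'$.
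\end{proof}

\section{Concluding remarks}

We have related the cost of self-division to the auctioneer's knowledge, for agents who each own one element. For any class of candidate systems, balance determines the achievable frugality ratios up to polynomial factors. With a known bound of $N$ agents, the optimal ratio is between $2^{N/2}/5$ and $3\cdot2^{N/2}$. In the worst case over priors, knowing the prior and giving up false-name-proofness therefore saves at most a factor of $15$.

Some polynomial gap in Corollary~\ref{cor:formula} is unavoidable. A known set system has $\Phi=1$, yet two long parallel paths force a linear frugality ratio \cite{KKT}. It would be interesting to combine allowances with the spectral methods of \cite{CEGP,KSM} to obtain constant-factor bounds for each class of path systems.

We have also not determined the Bayesian optimum for every class. The prior of Theorem~\ref{thm:bayes} needs a cut of size two, and it varies the two blocks independently. A class that excludes some combinations of block sizes may leave room for a Bayesian protocol to beat $\Phi(\C)$ substantially.

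\end{document}
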